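# Sharp Thresholds for Multinomial Logistic Regression with Few Observations per Category

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood theory for multinomial logistic regression with $k$ categories and $d$ covariates usually asks for many observations per category. We determine when the maximum likelihood estimator (MLE) exists if there are only a few, or if most categories are never observed. For the simplex-based model with Gaussian covariates, bounded coefficients and no intercept, the MLE exists in fixed dimension with probability tending to one if and only if $k=o(n^2)$. When $d$ is of order $\log k$, the critical sample size is a power of $k$ with an explicit piecewise linear exponent. With $m\ge2$ observations per category and $d\to\infty$, the data pass from complete separation to overlap at
$$k=\left\{\frac{(m+1)^{m+1}(m-1)^{m-1}}{m^{2m}}+o(1)\right\}^{d/2}.$$
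The transition is caused by an exponentially small fraction of the categories. With intercepts and uninformative covariates, complete separation ends at the same point, but the MLE appears only at a second threshold, which we also determine.

*Key words and phrases:* Diverging number of categories; Existence of the MLE; Linear separability; Overlap; Phase transition; Simplex coding.

## 1. Introduction

Multinomial logistic regression (MLR) is often applied to responses with a very large number of possible values, such as keywords, species or products. Fu et al. (2023) introduced a simplex-based form of the model (SMLR) and let the number of categories $k$ and the dimension $d$ grow with the sample size $n$. Their theorem on existence and consistency assumes $dk/n\to0$. They also note that the likelihood can be strictly concave with $n$ as small as $d$, whatever the value of $k$. Between these two statements lies a basic question: how many categories can $n$ observations support before the MLE ceases to exist?

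For two categories, the answer is governed by $d/n$; see Cover (1965), Candès and Sur (2020), and the finite-sample bounds of Chardon et al. (2024). The high-dimensional multinomial theories of Tan and Bellec (2023) and Asgari et al. (2025) keep $k$ fixed. The statistical-physics calculation of Nadal and Rau (1991) lets the dimension grow first. Deterministic existence criteria go back to Albert and Anderson (1984), and have been extended by Sablica et al. (2026).

The closest probabilistic result for growing $k$ is that of De Loera and Hogan (2020). For fixed $d$, centrally symmetric covariates and independent uniform labels, they show that all pairwise MLEs exist when $n\gg k\log k\log\log k$. Their argument makes the convex hulls of all categories intersect. When each category has a bounded number of points and $d$ is large, these hulls are almost surely disjoint. It is also known that each of exponentially many random points can be cut off from the others by a hyperplane (Bárány and Füredi, 1988; Gorban and Tyukin, 2017). Without an intercept, however, a single category cannot be cut off once $n\gg d$, and separation requires all $k$ coefficient vectors to be chosen together. We are not aware of an earlier sharp threshold in this setting.

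Our first aim is to find the threshold for given category sizes. It is expressed through
$$c_m=\tfrac12\{(m+1)\log(m+1)-2m\log m+(m-1)\log(m-1)\}=\frac12\int_0^1\log\frac{m+t}{m-1+t}\,dt,\qquad m\ge2. \tag{1.1}$$
A category of size $m$ contributes $e^{-c_md}$ to a total load. The data are completely separated when the load is small, and the MLE exists when it is large. Thus a linear classifier can fit $(27/16+o(1))^{d/2}$ random pairs, and no more.

Our second aim is to treat labels drawn from the model, with the Gaussian design used in the simulations of Fu et al. (2023). In fixed dimension, the critical sample size is $\sqrt k$. We obtain the critical exponent throughout the range $d=O(\log k)$.

Our third aim is to describe the effect of an intercept. It leaves the threshold for complete separation unchanged, but opens a phase of quasi-complete separation.

Section 2 recalls the model, and Section 3 gives a construction of separating coefficients. Section 4 states the theorems, Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the Supplementary Material at the end.

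We write $\|\cdot\|$ for the Euclidean norm, $P_H$ for orthogonal projection onto $H$, and "w.h.p." for "with probability tending to one". The positive constants $c$ and $C$ may change from line to line. For $\xi$ uniform on the unit sphere of $\mathbb R^d$, we put $\omega_d(r)=P(e_1^\top\xi\ge r)$.

## 2. Review of the SMLR Model and Overlap

The data are $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,k\}$, $i=1,\dots,n$, with $d,k\ge2$. Category $j$ has $n_j\ge0$ observations. Let $w_1,\dots,w_k$ be the vertices of a centered regular simplex in $\mathbb R^{k-1}$. For $\beta\in\mathbb R^{d\times(k-1)}$, the SMLR model is
$$\pi_j(x)=\frac{e^{\ell_j(x)}}{\sum_se^{\ell_s(x)}},\qquad \ell_j(x)=\theta_j^\top x,\qquad\theta_j=\beta w_j, \tag{2.1}$$
with log-likelihood $\mathcal L_n(\beta)=\sum_i\log\pi_{y_i}(x_i)$. Any vectors $\theta_1,\dots,\theta_k$ take this form after their mean is subtracted (Fu et al., 2023, Proposition 2), so we work with the $\theta_j$. In Section 4.3 only, the scores $\ell_j$ are affine.

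Consider the inequalities
$$\ell_{y_i}(x_i)\ge\ell_j(x_i)\qquad\text{for all } i\text{ and }j\ne y_i. \tag{2.2}$$
The data *overlap* if (2.2) forces $\ell_1=\dots=\ell_k$. They are *completely separated* if all the inequalities can be made strict, and *quasi-completely separated* in the remaining case. Overlap implies that the MLE exists and is unique (Albert and Anderson, 1984; Fu et al., 2023, Proposition 3 and Corollary 3). If a solution of (2.2) has at least one strict inequality, adding it to any scores increases the likelihood, and there is no MLE.

For linear scores, (2.2) depends only on the directions $\xi_i=x_i/\|x_i\|$. Define the *load*
$$S=\sum_{j:\,n_j\ge2}e^{-c_{n_j}d}.$$
By (1.1), $c_m$ decreases to zero, and $c_m<\frac12\log\{m/(m-1)\}$.

## 3. Construction of Separating Coefficients

### 3.1 Motivation

For a nonempty category $j$, let $a_j$ be the distance from the origin to the affine hull of its directions. Let $u_j$ be the unit vector pointing to the nearest point of that hull, so that $u_j^\top\xi_i=a_j$ when $y_i=j$.

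The choice $\theta_j=u_j/a_j$ gives every observation the score one in its own category. A category of $m$ uniform directions gives an unrelated observation a higher score with probability $e^{-c_md+o(d)}$. For $k$ such categories, a union bound gives separation only when $\log k<c_md/2$, which is half the correct exponent. Beyond that point, conflicts must be repaired, and each repair can create new ones.

We organize the repairs along lists of distinct categories. Defining scores by an extremum over chains follows Rockafellar (1966) and Afriat (1967). Counting chains of repairs is in the spirit of Moser and Tardos (2010). The two moves below are designed so that a chain never has to revisit a category.

### 3.2 States and Moves

In this subsection, only categories with $2\le n_j\le M$ are used, $d$ is large, and $h=\lceil\sqrt d\rceil$. A *state* consists of a list $J$ of distinct categories, an *owner* $t\in J$, positive *levels* $(g_s)_{s\in J}$, and a vector $\theta\in V=\operatorname{span}\{\xi_i:y_i\in J\}$, such that
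$$\theta^\top\xi_i=g_t\ \text{ if }y_i=t,\qquad|\theta^\top\xi_i|<g_s\ \text{ if }y_i=s\in J\setminus\{t\}. \tag{3.1}$$
Each category $t$ has an initial state, with $J=(t)$, $\theta=u_t$ and $g_t=a_t$.

Take a state with $|J|\le h$ and a category $s\notin J$. Put $H=\mathbb R\theta\oplus V^\perp$, and project the directions of category $s$ onto $H$. Let $L$ be the span of the projected points, and define $\tilde a,\tilde u$ from these points as in Section 3.1. With $\lambda=1+1/d$, set
$$q=\frac{\|P_L\theta\|}{\|\theta\|},\qquad\tau=\frac{\tilde a}{\lambda^2},\qquad g_s=\lambda\min(q,\tau)\|\theta\|.$$
For independent directions with densities, $\tilde a>0$ and $0<q<1$ almost surely. Each of the following moves appends $s$ to $J$ with level $g_s$.

* **Transfer**, allowed if $g_s>a_s$. The owner becomes $s$, and the vector becomes $\theta'=(g_s/\tilde a)\tilde u$.
* **Deflection**, allowed if $q>\tau$. The owner is unchanged, and the vector becomes
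$$\theta'=\theta-\Big(1-\frac\tau q\Big)\frac{P_L\theta-q^2\theta}{1-q^2}.$$

A transfer raises the score of category $s$ on its own points. A deflection lowers the owner's score on those points. A state is *reachable* if it arises from an initial state by a sequence of allowed moves, possibly empty.

**Proposition 1.** *Both moves produce states, and every reachable state has $\|\theta\|\ge1$. For either move,*
$$(1-q^2)\,\|\theta'\|^2/\|\theta\|^2\le\max(1-\tau^2,\ 1/2). \tag{3.2}$$
*If no reachable state has $|J|=h+1$, there are vectors $\theta_t$ such that $|\theta_t^\top\xi_i|<\theta_s^\top\xi_i$ whenever $y_i=s\ne t$, and such that $\theta_s^\top\xi_i>0$ whenever $y_i=s$.*

## 4. Theoretical Properties

### 4.1 Given Category Sizes

**Assumption 1.** Conditionally on the labels, the directions $\xi_i$ are independent. Their densities with respect to the uniform law on the sphere lie in $[\Lambda^{-1},\Lambda]$.

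**Theorem 1.** *For each $M\ge2$, there is a constant $C=C(M)$ such that the following hold under Assumption 1, conditionally on the labels.*

*(a) If $\max_jn_j\le M$ and $S\le\Lambda^{-M}e^{-C\sqrt d}$, the data are completely separated with probability at least $1-e^{-d}$. If $S=0$, this holds almost surely.*

*(b) For $2\le m\le M$, let $N_m=\sum_j\lfloor n_j/m\rfloor$. The data overlap with probability at least*
$$1-2\exp\big\{-N_me^{-c_md}/(\Lambda^md^{C})\big\}.$$

When all sizes are at most $M$, we have $\max_mN_me^{-c_md}\ge S/M$. The transition therefore lies in the window $|\log S|=O(\sqrt d+\log\Lambda)$, for any mixture of sizes.

**Corollary 1.** *Suppose Assumption 1 holds, all $n_j$ equal a fixed $m\ge2$, $d\to\infty$, $\log\Lambda=o(d)$, and $d^{-1}\log k\to R$. If $R<c_m$, the data are completely separated w.h.p. If $R>c_m$, the MLE exists and is unique w.h.p.*

One might expect the threshold to be $\frac12\log\{m/(m-1)\}$. This is the Gaussian channel capacity (Shannon, 1959) corresponding to the correlation $m^{-1/2}$ between an observation and its category mean. An almost perfect fit is indeed possible up to that larger value.

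**Proposition 2.** *Let the $x_i$ be independent $N(0,I_d)$ vectors, with all $n_j=m$. If $d\to\infty$ and $d^{-1}\log k\to R<\frac12\log\{m/(m-1)\}$, then $n^{-1}\sup_\beta\mathcal L_n(\beta)\to0$ in probability.*

**Remark 1.** Between the two values, the MLE is finite, yet it assigns probability near one to almost every observed label. The proof of Theorem 1(b) identifies the categories that keep it finite. Their directions have pairwise inner products near $-1/(m^2-1)$, and they form an exponentially small fraction of all categories.

### 4.2 Labels Drawn from the Model

**Assumption 2.** The pairs $(x_i,y_i)$ are independent, $x_i\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $y_i$ follows (2.1) with $\max_j\|\Sigma^{1/2}\beta w_j\|\le B$.

**Remark 2.** Assumption 2 implies Assumption 1 after a linear change of variables making $\Sigma=I_d$. Indeed, $e^{-2B\|x\|}\le k\pi_j(x)\le e^{2B\|x\|}$, and $\|x_i\|$ is independent of $\xi_i$. Jensen's inequality and Gaussian concentration give
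$$(Ak)^{-1}\le P(y_i=j\mid\xi_i)\le A/k,\qquad A=e^{2B\sqrt d+2B^2}. \tag{4.1}$$
Thus we may take $\Lambda=A^2$.

**Theorem 2.** *Suppose Assumption 2 holds with $d$ and $B$ fixed, and $n\to\infty$. The probability that the MLE exists tends to one if and only if $k/n^2\to0$. It tends to zero if and only if $k/n^2\to\infty$.*

For instance, Example 1 of Fu et al. (2023) has $d=3$ and $k=\lfloor\sqrt n\rfloor$. The MLE in that example continues to exist w.h.p. for every $k=o(n^2)$, including its coefficients for unobserved categories.

**Theorem 3.** *Suppose Assumption 2 holds, $k\to\infty$, $B^2=o(\log k)$, $d/\log k\to\delta\in[0,\infty)$, and $\log n/\log k\to\alpha$. Define*
$$\alpha^*(\delta)=\min_{m\ge2}\frac{m-1+c_m\delta}{m}\in[1/2,1).$$
*If $\alpha<\alpha^*(\delta)$, the data are completely separated w.h.p. If $\alpha>\alpha^*(\delta)$, the MLE exists and is unique w.h.p.*

### 4.3 Models with Intercepts

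With intercepts, a single unobserved category rules out the MLE, so we return to equal category sizes. Let $v_m$ be the unique root greater than one of $(1-1/m)v=1+\log v$, and put $c_m^+=v_m/(2m)$.

**Theorem 4.** *Let the scores be affine and the $x_i$ independent $N(0,I_d)$ vectors, with all $n_j$ equal to a fixed $m\ge2$. Suppose $d\to\infty$ and $d^{-1}\log k\to R\in(0,\infty)$. Then $c_m<c_m^+$, and the following hold w.h.p.*

*(a) If $R<c_m$, the data are completely separated.*

*(b) If $c_m<R<c_m^+$, the data are quasi-completely separated, and there is no MLE.*

*(c) If $R>c_m^+$, the MLE exists and is unique.*

## 5. Numerical Values of the Thresholds

The sequence $c_m$ is strictly convex by (1.1). Consequently, every $m\ge2$ attains the minimum in Theorem 3 on an interval of $\delta$. The minimizer changes from $m$ to $m+1$ at $\delta_m=\{(m+1)c_m-mc_{m+1}\}^{-1}$. Table 1 is computed from the formulas; no simulation is involved.

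Table 1: Thresholds for small category sizes.

| $m$ | $c_m$ | $\frac12\log\frac m{m-1}$ | $c_m^+$ | $\delta_m$ | $\alpha^*(\delta_m)$ |
|---|---|---|---|---|---|
| 2 | 0.262 | 0.347 | 1.339 | 2.25 | 0.794 |
| 3 | 0.170 | 0.203 | 0.547 | 3.33 | 0.855 |
| 4 | 0.126 | 0.144 | 0.327 | 4.37 | 0.888 |

In particular, when $d\le2.24\log k$, the critical sample size is $k^{1/2+o(1)}(27/16)^{d/4}$.

## 6. Conclusion

When categories are small, existence of the SMLR estimator is not governed by the ratio of parameters to observations. It is governed by the repeated labels, weighted as in the load $S$. Our results concern existence and uniqueness only, and do not imply consistency. We have not determined the exact width of the window in Theorem 1, and Theorem 4 is proved only for covariates independent of the labels.

## Supplementary Material

### S1. Preliminary Lemmas

In this section, constants may depend on $m\ge2$.

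**Lemma 1.** *Project $m$ independent uniform directions onto a fixed subspace $H$ of dimension $D<d$. Fix $0\ne\theta\in H$, and define $\tilde a$ and $q$ as in Section 3.2. Let $p$ be an even integer with $0<p\le D-m-2$. Then $\tilde a$ and $q$ are independent, the density of $q^2$ at $z$ is at most $Cd^{m/2}(1-z)^{p/2}$, and*
$$E\max(1-\tilde a^2,\ 1/2)^{p/2}\le2e^{-c_md+d-p}.$$

*Proof.* By rotation invariance in $H$, we may replace $\theta$ by an independent uniform direction in $H$. Given the points, $q^2$ then has the law $\mathrm{Beta}(m/2,(D-m)/2)$. This gives the first two claims.

The law of $\tilde a$ is classical (Miles, 1971; Grote et al., 2019), and we recall the computation. Each projected point has density proportional to $(1-\|x\|^2)^{(d-D-2)/2}$. The affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7) integrates over $(m-1)$-dimensional flats and over $m$ points in the flat. Its Jacobian is proportional to the $(D-m+1)$th power of the volume of their simplex, and the distance $a$ of the flat has measure proportional to $a^{D-m}da$. Rescaling within the flat by $\sqrt{1-a^2}$ produces this quantity to the power
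$$m(d-D-2)+m(m-1)+(m-1)(D-m+1)=md-D-m-1.$$
Hence $\tilde a^2\sim\mathrm{Beta}(\alpha_1,\alpha_2)$, with $\alpha_1=(D-m+1)/2\ge p/2$ and $\alpha_1+\alpha_2=md/2-m+1$. Therefore,
$$E(1-\tilde a^2)^{p/2}=\prod_{i=0}^{p/2-1}\Big(1-\frac{\alpha_1}{\alpha_1+\alpha_2+i}\Big)\le\prod_{i=0}^{p/2-1}\Big(1-\frac p{md+2i}\Big)\le e^{d\,\psi(p/d)/2},$$
where $\psi(\sigma)=\int_0^\sigma\log\{1-\sigma/(m+t)\}\,dt$. Since $\psi(1)=-2c_m$ and $|\psi'|\le2$ on $[0,1]$, the right side is at most $e^{-c_md+d-p}$. Finally, $2^{-p/2}\le e^{-c_mp}\le e^{-c_md+d-p}$. ∎

**Lemma 2.** *For fixed $r\in(0,1)$, we have $\omega_d(r)\ge c(r)d^{-1}(1-r^2)^{d/2}$. Let $r_m=(m+1)^{-1/2}$, and let $\bar\xi$ be the mean of $m$ independent uniform directions. Then*
$$p_0:=P\big\{\|\bar\xi\|\le(1-1/(4d))\,r_m\big\}\ge d^{-C}(1-r_m^2)^{-d/2}e^{-c_md}.$$

*Proof.* Both probabilities are positive for each $d\ge2$, so we may assume that $d$ is large. The first coordinate of a uniform direction has density at least $\frac12(1-t^2)^{(d-3)/2}$. Integrating over $[r,r+1/d]$ gives the first bound.

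The off-diagonal entries of the Gram matrix of the $m$ directions have density proportional to $\det^{(d-m-1)/2}$ on the set of correlation matrices. The normalizing integral is at most $2^{m^2}$. The correlation matrix with all off-diagonal entries equal to $\varrho=-1/(m^2-1)$ gives $\|\bar\xi\|=r_m$, and has determinant
$$\frac m{m+1}\Big(\frac{m^2}{m^2-1}\Big)^{m-1}=\frac{e^{-2c_m}}{1-r_m^2}.$$
On the box where all these entries lie in $[\varrho-2/d,\varrho-1/d]$, the determinant is at least $1-C/d$ times this value, and $\|\bar\xi\|^2\le r_m^2-1/(2d)$. Integrating over the box gives the second bound. ∎

**Lemma 3.** *Let $(z_{s1},\dots,z_{sm})$, $s=1,\dots,N$, be independent and identically distributed tuples, whose law is invariant under applying one orthogonal map to all $m$ points. Suppose that $\|z_{si}\|\ge1$ and that the means satisfy $0<\|\bar z_s\|\le(1-\gamma)r$, where $\gamma,r\in(0,1)$. Outside an event of probability at most*
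$$Cd^2N\exp\{-c\gamma^4(N-1)\omega_d(r)/d^4\},$$
*every convex function $G:\mathbb R^d\to\mathbb R$ satisfying*
$$G(\bar z_s)=\frac1m\sum_iG(z_{si}),\qquad s=1,\dots,N, \tag{S.1}$$
*is affine on an open convex set containing the origin and all the $\bar z_s$.*

*Proof.* Put $\omega=\omega_d(r)$, $\rho=1/(8d)$ and $\eta=\gamma^2\rho/8$. Each of the vectors $\xi_{si}=z_{si}/\|z_{si}\|$ and $u_s=\bar z_s/\|\bar z_s\|$ is uniform on the sphere. Let $A_s=\{\xi_{ti}:t\ne s,\ u_s^\top\xi_{ti}\ge r\}$, and let $T_s$ be the mean of its elements. The barycenter of the cap $\{\xi:u_s^\top\xi\ge r\}$ is $\bar ru_s$, with $\bar r\ge r$. Outside an event of the stated probability, the following hold.

1. For every $s$, $|A_s|\ge(1-\eta)m(N-1)\omega$ and $\|T_s-\bar ru_s\|\le\eta$.
2. Each $\xi_{ti}$ belongs to at most $(1+\eta)(N-1)\omega$ of the sets $A_s$.
3. For every unit vector $v$, the average of $(v^\top\xi_{si})_+$ over all $s,i$ is at least $2\rho$.

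For 1, condition on tuple $s$. Apply Bernstein's inequality over $t\ne s$ to $m^{-1}\sum_i1\{\xi_{ti}\in A_s\}$, and to each coordinate of the centered vector $m^{-1}\sum_i(\xi_{ti}-\bar ru_s)1\{\xi_{ti}\in A_s\}$. These variables are bounded by 2, with second moments at most $4\omega$. For 2, the count is binomial with parameters $N-1$ and $\omega$, given tuple $t$. For 3, use $y_+\ge(y+y^2)/2$ on $[-1,1]$. It then suffices that the empirical mean and second-moment matrix of the $\xi_{si}$ be within $2\rho$ of $0$ and $I_d/d$ in norm. This follows from Hoeffding's inequality applied to each entry. A union bound gives the stated probability.

Subtract from $G$ a supporting affine function at the origin, so that $G\ge0$ and $G(0)=0$. Then $G(\xi_{si})\le G(z_{si})$. Let $\Gamma$ be the average of all the $G(z_{si})$, and let $b=\max_{\|y\|\le\rho}G(y)$. If $v$ is a subgradient at a point attaining this maximum, then $b\le\rho\|v\|$ and $G(\xi)\ge(v^\top\xi)_+-\rho\|v\|$. Thus property 3 gives $b\le\Gamma$. By convexity and properties 1 and 2,
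$$\frac1N\sum_sG(T_s)\le\frac{1+\eta}{1-\eta}\,\Gamma\le(1+3\eta)\Gamma.$$

With $t_s=\|\bar z_s\|/\bar r\le1-\gamma$, we can write
$$\bar z_s=t_sT_s+(1-t_s)y_s,\qquad\|y_s\|\le\eta/\gamma=\gamma\rho/8. \tag{S.2}$$
Convexity gives $G(y_s)\le\gamma b/8$. Averaging over $s$ and using (S.1), we obtain
$$\Gamma\le\{(1-\gamma)(1+3\eta)+\gamma/8\}\Gamma\le(1-\gamma/2)\Gamma.$$
Hence $\Gamma=0$, and $G$ vanishes on the ball of radius $\rho$ and at every $T_s$. By (S.2), each $\bar z_s$ is interior to the convex set $\{G=0\}$. ∎

We apply Lemma 3 to $G=\max_j\ell_j$, where the scores satisfy (2.2). If all observations in a tuple have label $j$, then
$$\frac1m\sum_iG(z_i)=\ell_j(\bar z)\le G(\bar z)\le\frac1m\sum_iG(z_i).$$
So (S.1) holds. Moreover, $\ell_j\le G$ with equality at $\bar z$, which yields the following fact:
$$\text{if }G\text{ agrees with an affine function }\ell\text{ near }\bar z,\text{ then }\ell_j=\ell. \tag{S.3}$$

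### S2. Proofs of the Main Results

**Proof of Proposition 1.** We have $L\subset H$. The space $L$ also lies in the new span, because $\xi_i-P_H\xi_i\in V$. Hence $\theta'$ lies in $H$ and in the new span for either move. For $\phi\in H$ and $y_i=s$,
$$|\phi^\top\xi_i|=|(P_L\phi)^\top P_H\xi_i|\le\|P_L\phi\|. \tag{S.4}$$

After a transfer, $\theta'^\top\xi_i=g_s$ for $y_i=s$, and
$$\|\theta'\|/\|\theta\|=\lambda^{-1}\min(q/\tau,1)<1.$$
Thus $\theta'=\kappa\theta+v$, with $|\kappa|<1$ and $v\in V^\perp$. The scores of all earlier points are multiplied by $\kappa$, so (3.1) holds. Since $\theta'$ has score $g_s$ on the affine hull of category $s$, we have $\|\theta'\|\ge g_s/a_s>1$. If $q\ge\tau$, the left side of (3.2) is at most $1-\tau^2$. If $q<\tau$, it is at most $q^2(1-q^2)/\tau^2$. This is at most $1-\tau^2$ when $\tau^2\le1/2$, and at most $1/2$ otherwise.

For a deflection, $P_L\theta-q^2\theta$ lies in $H\cap\theta^\perp=V^\perp$, so the scores of earlier points are unchanged. Direct calculation gives
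$$P_L\theta'=\frac\tau qP_L\theta,\qquad\frac{\|\theta'\|^2}{\|\theta\|^2}=1+\frac{(q-\tau)^2}{1-q^2}.$$
By (S.4), $|\theta'^\top\xi_i|\le\tau\|\theta\|<g_s$ for $y_i=s$, so (3.1) holds. The norm does not decrease, and the left side of (3.2) is $1-2q\tau+\tau^2\le1-\tau^2$.

Now suppose that no reachable state has $|J|=h+1$. Let $g_s^*\ge a_s$ be the largest level of $s$ among the finitely many reachable states owned by $s$. Every level $g_s$ computed from a reachable state is at most $g_s^*$: either $g_s\le a_s$, or the transfer to $s$ is allowed.

For each $t$, consider the reachable states with owner $t$ and level $g_t^*$. Choose one with the longest list $J$, and call its vector $\theta_t$. Let $y_i=s\ne t$. If $s\in J$, then $|\theta_t^\top\xi_i|<g_s\le g_s^*$ by (3.1). If $s\notin J$, then $q\le\tau$, since otherwise a deflection would give a longer list. In this case, (S.4) gives $|\theta_t^\top\xi_i|\le q\|\theta_t\|<g_s\le g_s^*$. Since $\theta_s^\top\xi_i=g_s^*>0$, the claim follows. ∎

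**Proof of Theorem 1(a).** If $S=0$, take $\theta_{y_i}=\xi_i$, and give unobserved categories the zero vector. Otherwise, $e^{-c_2d}\le S\le e^{-C\sqrt d}$, so by enlarging $C$ we may assume that $d$ is large.

Let $p$ be the largest even integer not exceeding $d-M(h+1)-1$. At each move, $d-Mh+1\le\dim H<d$, so Lemma 1 applies with this $p$.

Fix a list of $h+1$ distinct categories and a sequence of move types. The state before a move depends only on the categories already in its list. The next category $s$ is independent of these, and its joint density is at most $\Lambda^M$ times the uniform density. Also,
$$\max(1-\tau^2,1/2)\le(1+8/d)\max(1-\tilde a^2,1/2).$$
Thus (3.2) and Lemma 1 give
$$E\big[(\|\theta'\|/\|\theta\|)^p\,1\{\text{move allowed}\}\mid\text{earlier categories}\big]\le C'\Lambda^Md^{M/2}e^{d-p}e^{-c_{n_s}d},$$
where $C'$ depends only on $M$.

Sum this bound over $s$ and the two move types. Since $d-p=O(\sqrt d)$, the sum is at most $e^{-2\sqrt d}$ if $C$ is large enough. There are at most $Se^{c_2d}\le e^d$ initial states, each of norm one. Every reachable state has $\|\theta\|^p\ge1$. Hence the expected number of reachable states with $|J|=h+1$ is at most $e^de^{-2h\sqrt d}\le e^{-d}$. When there are none, Proposition 1 strictly separates the categories with $n_j\ge2$.

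It remains to insert the other categories. The vectors $\theta_s$ just constructed are distinct, and are independent of the singleton observations. Almost surely, each singleton $\xi_i$ therefore has a unique maximizer $s(i)$ of $\theta_s^\top\xi_i$. Let $v_i$ be the normalized projection of $\xi_i$ onto the orthogonal complement of the points in category $s(i)$. The $v_i$ are almost surely distinct.

Give singleton $i$ the vector $\theta_{s(i)}+\varepsilon v_i$, and give each category $s$ with $n_s\ge2$ the vector $(1+\varepsilon^2)\theta_s$. For small $\varepsilon>0$, comparisons between vectors derived from different $\theta_s$ remain strict. Among those derived from the same $\theta_s$, a singleton wins at its own point by a margin of order $\varepsilon$. Category $s$ wins at its own points by $\varepsilon^2g_s^*$. Finally, give each unobserved category the average of the vectors of the observed categories, or zero if only one category is observed. ∎

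**Proof of Theorem 1(b).** Form $N_m$ disjoint $m$-tuples of directions, each with a common label. The law of a tuple is a mixture that gives weight $\Lambda^{-m}$ to $m$ independent uniform directions. On an enlarged probability space, select a tuple if it comes from this component and satisfies the event defining $p_0$ in Lemma 2. Tuples are selected independently, with probability $\Lambda^{-m}p_0$. Given the selection, the selected tuples satisfy the hypotheses of Lemma 3 with $r=r_m$ and $\gamma=1/(4d)$.

Take $N=1+\lceil d^{C_1}/\omega_d(r_m)\rceil$. Since $\log\{1/\omega_d(r_m)\}\le Cd$, the exceptional probability in Lemma 3 is at most $1/4$ for all $d\ge2$, provided that $C_1$ is large. Divide the tuples into batches of size $b=\lceil8N\Lambda^m/p_0\rceil$. By Lemma 2, $b\le\Lambda^md^Ce^{c_md}$. By Chebyshev's inequality, a batch contains at least $N$ selected tuples with probability at least $3/4$.

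Each batch thus yields the conclusion of Lemma 3 with probability at least $1/2$, independently of the others. If any batch does, then for every solution of (2.2), the function $G(x)=\max_j\theta_j^\top x$ is affine near the origin. All the $\theta_j$, including those of unobserved categories, are subgradients of $G$ at the origin. They are therefore equal. Overlap fails with probability at most $2^{-\lfloor N_m/b\rfloor}$, which gives the bound. ∎

Corollary 1 follows by taking $S=ke^{-c_md}$ and $N_m=k$.

**Proof of Proposition 2.** Choose $r,\gamma>0$ with $r+\gamma<m^{-1/2}$ and $R<-\frac12\log(1-r^2)$. Let $\bar u_j$ be the normalized sum of the directions in category $j$, and set $\theta_j=d^2\bar u_j$. We use concentration of inner products and the bound $\omega_d(r)\le e^{o(d)}(1-r^2)^{d/2}$. For a given $i$, outside an event of probability $e^{-cd}$,
$$\|x_i\|\ge1,\qquad\bar u_{y_i}^\top\xi_i\ge r+\gamma,\qquad\max_{j\ne y_i}\bar u_j^\top\xi_i\le r.$$
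When these hold, $-\log\pi_{y_i}(x_i)\le ke^{-\gamma d^2}$. This loss is always at most $\log k+2d^2\|x_i\|$. By the Cauchy–Schwarz inequality, its expectation tends to zero. Since $\mathcal L_n\le0$, the result follows from Markov's inequality. ∎

**Proof of Theorem 2.** Here $A$ and $\Lambda$ in Remark 2 are constants. Fix an integer $K$, and form $K$ disjoint blocks of $b=\lfloor n/K\rfloor$ observations. The probability that the labels in a block are distinct is largest for uniform labels, by Maclaurin's inequality. Hence
$$P(N_2\ge K)\ge\big[1-\exp\{-b(b-1)/(2k)\}\big]^K.$$
For each $K$, this tends to one if $k/n^2\to0$, and stays bounded away from zero if $k/n^2$ is bounded. Taking $K$ large in Theorem 1(b) gives the same two statements for the probability that the MLE exists.

On the other hand, by (4.1), all labels are distinct with probability at least $(1-nA/k)_+^n$. In that case, $S=0$ and there is almost surely no MLE. This bound tends to one if $k/n^2\to\infty$, and stays bounded away from zero if $k/n^2$ does. Applying these facts along subsequences proves both equivalences. ∎

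**Proof of Theorem 3.** Now $A$ and $\Lambda$ are $k^{o(1)}$.

Suppose that $\alpha<\alpha^*(\delta)$. By (4.1), the expected number of categories with at least $m$ observations is at most $k(nA/k)^m=k^{1-m(1-\alpha)+o(1)}$. Since $\alpha<1$, there is a fixed $M$ with $\max_jn_j\le M$ w.h.p. For every $m\ge2$, we have $1-m(1-\alpha)-c_m\delta<0$. Markov's inequality therefore gives $S\le k^{-\varepsilon}$ w.h.p., for some $\varepsilon>0$. This is eventually below $\Lambda^{-M}e^{-C\sqrt d}$. Moreover, $0<S\le k^{-\varepsilon}$ forces $d\ge(\varepsilon/c_2)\log k$, so the error probability in Theorem 1(a) tends to zero.

Suppose that $\alpha>\alpha^*(\delta)$. Overlap persists when observations are added, so we may assume that $\alpha<1$. Choose $m$ with $1-m(1-\alpha)>c_m\delta$. By (4.1),
$$P(n_j\ge m)\ge\binom nm(Ak)^{-m}(1-A/k)^n=k^{-m(1-\alpha)+o(1)}.$$
The events $\{n_j\ge m\}$ are pairwise negatively correlated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, $N_m\ge k^{1-m(1-\alpha)+o(1)}$ w.h.p. Theorem 1(b) completes the proof. ∎

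**Proof of Theorem 4.** The concave function $\varphi(v)=1+\log v-(1-1/m)v$ is positive on $[1,v_m)$ and negative beyond $v_m$. At $v=m^2/(m^2-m-1)$, it equals $\log v-1/(m^2-m-1)$. This is positive: for $m=2$ it is $\log4-1$, and for $m\ge3$ we use $\log v\ge(m+1)/m^2$. Therefore,
$$2c_m^+>\frac m{m^2-m-1}>\frac1{m-1}>\log\frac m{m-1}>2c_m. \tag{S.5}$$

Let $\bar x_j$ be the mean of category $j$. Since $m\|\bar x_j\|^2\sim\chi^2_d$, for $v>1$ we have
$$P(m\|\bar x_j\|^2\ge vd)=e^{-I(v)d+o(d)},\qquad I(v)=\frac{v-1-\log v}2=\frac v{2m}-\frac{\varphi(v)}2. \tag{S.6}$$

*(a)* Linear scores are affine, so this follows from Corollary 1.

*(b)* We first rule out complete separation. Rescale the covariates by a constant, so that a given norm lies in $[1,1+\varepsilon]$ w.h.p. Select the categories whose norms all lie in this interval and whose directions have a mean of norm at most $r_m$. Norms and directions are independent, so w.h.p. $N\ge kp_0/2$ categories are selected. Their means have norm at most $r_m+\varepsilon$. With $r=r_m+2\varepsilon$ and $\varepsilon$ small, Lemma 2 and $R>c_m$ give $N\omega_d(r)\ge e^{cd}$. By Lemma 3 and (S.3), w.h.p. every solution of (2.2) gives all selected categories the same score function. So the separation is not complete.

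We next cut off one category, working on the original scale. Since $0<R<c_m^+$, (S.6) lets us choose $v>v'>\max(1,2mR)$ with $I(v)<R$. Then w.h.p. some category has $m\|\bar x_j\|^2\ge vd$. Take the first such $j$, and put $u=\bar x_j/\|\bar x_j\|$ and $t=(v'd/m)^{1/2}$.

The residuals $x_i-\bar x_j$ are independent of all category means. Thus w.h.p. $u^\top x_i>t$ for every observation in category $j$. Given $j$ and $u$, each other category is either unconditioned or conditioned on an event of probability at least $1/2$. The probability that one of their observations has $u^\top x_i\ge t$ is therefore at most $2mke^{-t^2/2}\to0$. The scores $\ell_j(x)=u^\top x-t$ and $\ell_s=0$, $s\ne j$, then solve (2.2) with some strict inequalities.

*(c)* Since $R>c_m^+$, we have $I(2mR)>R$. By (S.6), there is $t_2$ with $t_2^2<2R$ such that w.h.p. $\|\bar x_j\|<t_2\sqrt d$ for all $j$. By (S.5), we can choose $t_1$ with
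$$\frac1m+\frac{2R}{m^2}<t_1^2<\frac{2R(m-1)}m. \tag{S.7}$$

Let $\mathcal A_0$ be the set of $m$-tuples with all norms at least $(1-\varepsilon)\sqrt d$ and with $\|\bar x\|^2\le(1+\varepsilon)d/m$. At least half of the categories lie in $\mathcal A_0$ w.h.p. Because $2R>\log\{m/(m-1)\}$, Lemma 3 applies to them after rescaling, with $\varepsilon$ small and $r$ slightly above $m^{-1/2}$. Thus w.h.p., in every solution of (2.2), these categories have a common score function. Subtract it from all scores, so that $G=\max_j\ell_j\ge0$.

We enlarge the set of zero scores as follows. Let $\mathcal A$ be a rotation-invariant set of tuples, and suppose that for a generic tuple $(x_1,\dots,x_m)$,
$$k\,P\{(x_1,\dots,x_m)\in\mathcal A,\ e_1^\top x_1\ge t\sqrt d\}\ge e^{cd}. \tag{S.8}$$
Replacing $e_1$ by an arbitrary unit vector gives a family of events of VC dimension at most $d+1$, all with the same probability $\omega$. By the $\epsilon$-net theorem (Haussler and Welzl, 1987), $k$ independent tuples hit all these events w.h.p. when $k\omega\gg d\log(2/\omega)$, as is the case here. The convex hull of the points of the categories in $\mathcal A$ then contains the ball of radius $t\sqrt d$. If these categories have zero scores, $G$ vanishes on that ball. By (S.3), $\ell_j=0$ whenever $\|\bar x_j\|<t\sqrt d$.

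We use this step twice. First, take $\mathcal A=\mathcal A_0$ and $t=t_1$. Require $e_1^\top\bar x\in[0,1]$ and $e_1^\top(x_1-\bar x)\ge t_1\sqrt d$. This has probability $\exp[-mt_1^2d/\{2(m-1)\}+o(d)]$. Given this event, the tuple lies in $\mathcal A_0$ w.h.p., by the law of large numbers for the other coordinates. The right inequality in (S.7) gives (S.8).

Second, take $\mathcal A=\{\|\bar x\|<t_1\sqrt d\}$ and $t=t_2$. Require $e_1^\top x_1\in[t_2\sqrt d,t_2\sqrt d+1]$, which has probability $e^{-t_2^2d/2+o(d)}$. Given this event, $\|\bar x\|^2/d$ converges in probability to $1/m+t_2^2/m^2$, which is less than $t_1^2$ by (S.7). So (S.8) holds again.

Hence $\ell_j=0$ whenever $\|\bar x_j\|<t_2\sqrt d$. This covers every category, so the data overlap. ∎
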